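# Minimum times for lossless optomechanical gates on the blue sideband

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which operations, rather than which states, a modulated optomechanical coupling can produce in a given time. In the lossless linearized model on the blue sideband, the propagator is a matrix in $SL(2,\mathbb C)$. With no bound on the coupling, we determine the closure of its reachable set for every duration other than exactly one half or one mechanical period. We then obtain three sharp minimum times, understood as infima. Swapping the two modes, and thereby cooling the resonator to its ground state, takes half a period. Producing an arbitrary matrix takes one period in the worst case. Two-mode squeezing, with parameter $r>0$, of a thermal state with unequal occupations takes $2\arctan(\sinh r)$ inverse mechanical frequencies when $\sinh r\ge1$. It never takes less than $0.9855\ldots$, which is its limit as $r\to0$.

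## 1. Introduction

Radiation pressure couples the light in a cavity to the motion of a mirror, and a driving laser makes this coupling tunable. A drive on the red sideband is normally used to cool the mirror, and a drive on the blue sideband to entangle it with the light [1]. For couplings comparable to the mechanical frequency the rotating wave approximation fails, and the design of the pulse becomes a problem of optimal control.

Stefanatos [2] showed that on the blue sideband the vacuum evolves in the hyperbolic space $H^3$. He found the values that an optimal bounded coupling can take, computed optimal pulses numerically, and left the case of a thermal mirror for future work. For oscillators with frequencies of the same sign, as on the red sideband, fast swaps were studied mainly by numerical optimization [3–6]. The results of [6] indicate that the oscillator frequency limits the speed even when the coupling is unrestricted. Exact solutions are known for two modes [7] and for two spins [8] in the opposite situation, where the coupling is fixed and local operations are instantaneous. Unbounded controls of oscillators have also been studied by Lie bracket methods [9].

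In the present article we keep the Hamiltonian of [2], remove the bound on the coupling, and consider the whole propagator. The space $H^3$ records only its action on the vacuum, and the remaining three dimensions matter as soon as the mirror is warm. We find the exact boundary of the set of propagators available in a given time, which to our knowledge has not been determined before. Global optimality comes from a bound on the Floquet exponents of a complex Hill equation, which we derive from an inequality of Exner, Harrell and Loss [10]. Our lower bounds on the time hold under any constraint on the coupling, while approaching them may require large amplitudes.

Section 2 identifies the gates. Section 3 introduces the candidate pulses and states the main theorem, which is proved in section 4. Section 5 treats cooling, universal control and the thermal problem, and section 6 concludes.

## 2. Optomechanical gates

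We measure time in inverse mechanical frequencies, so that one period is $2\pi$. The Hamiltonian of [2] is

$$H=-\hat a^\dagger\hat a+\hat b^\dagger\hat b+g(t)(\hat a^\dagger+\hat a)(\hat b^\dagger+\hat b),$$

where $\hat a=(X_a+iP_a)/\sqrt2$ describes the cavity and $\hat b=(X_b+iP_b)/\sqrt2$ the mirror. The control $g$ is any real integrable function. For $z=X_b+iX_a$ the Heisenberg equations give $\dot z=P_b-iP_a$ and

$$\ddot z+z=2ig(t)z. \tag{1}$$

The evolution over $[0,T]$ is therefore fixed, up to a global phase, by the transfer matrix

$$U=\begin{pmatrix}A&B\\C&D\end{pmatrix}\in SL(2,\mathbb C),$$

which maps the initial $(z,\dot z)$ to the final one. We call $U$ a *gate*, and denote by $\mathcal R_T$ the set of gates produced in time $T$. The point of $H^3$ followed in [2] corresponds to $UU^\dagger$. Changing the sign of $g$ conjugates $U$. We will use

$$R_\omega=\begin{pmatrix}\cos\omega&\sin\omega\\-\sin\omega&\cos\omega\end{pmatrix},\qquad K_k=\begin{pmatrix}1&0\\k&1\end{pmatrix},\qquad W=\begin{pmatrix}i&0\\0&-i\end{pmatrix}.$$

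Free evolution is $R_T$, and $W$ is the swap $\hat a\to\hat b$, $\hat b\to-\hat a$.

Suppose that the cavity starts in the vacuum and the mirror in a thermal state with occupation $n>0$. In terms of the Hilbert–Schmidt norm, the final phonon number is

$$\tfrac n2\|\operatorname{Re}U\|^2+\tfrac14\big(\|U\|^2-2\big). \tag{2}$$

It vanishes exactly for the swaps $U=WR_\phi$, with $\phi$ real.

Next, take a product $\hat\varrho$ of thermal states with unequal occupations, and the target $\hat S_r\hat\varrho\hat S_r^\dagger$, where $\hat S_r=e^{-ir(\hat a^\dagger\hat b^\dagger+\hat a\hat b)}$. Applied to the vacuum, $\hat S_r$ gives the target of [2]. Since $z+i\dot z=\sqrt2(\hat b+i\hat a^\dagger)$ and $z-i\dot z=\sqrt2(\hat b^\dagger+i\hat a)$, its gate is $R_{-ir}$. The two symplectic eigenvalues of $\hat\varrho$ differ, so the only symplectic maps preserving it are local rotations. Those that are gates are the $R_\phi$. Hence the target is reached exactly when

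$$U=R_{\phi-ir}\quad\text{for some real }\phi. \tag{3}$$

By the *minimum time* of a task we mean the infimum of the durations in which an integrable $g$ performs it exactly.

## 3. Gate synthesis as a control problem in $SL(2,\mathbb C)$

A short impulse of the coupling gives, in the limit, $K_k$ with any imaginary $k$. Two opposite impulses give

$$K_{-iv}R_tK_{iv}=\begin{pmatrix}\cos t+iv\sin t&\sin t\\(v^2-1)\sin t&\cos t-iv\sin t\end{pmatrix}.$$

This is a standard bracket construction, compare [4, 9]. For $k>0$, $v=\sqrt{k/\epsilon}$ and $\epsilon\to0$, the choice $t=\epsilon$ yields $K_k$, while $t=\pi-\epsilon$ yields $-K_{-k}$.

We therefore replace (1) by $\ddot z+z=\mu z$. Here the *pulse* $\mu$ is $2ig$ plus finitely many *kicks* $k_j\delta(t-t_j)$, with $t_j\in[0,T]$ and $\operatorname{Re}k_j\ge0$. If $\mathcal G_T$ is the set of gates of such pulses, the two limits show that

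$$\mathcal R_T\subset\mathcal G_T\subset\overline{\mathcal R_T},\qquad -K_k\in\overline{\mathcal R_\pi}\quad\text{for every }k\in\mathbb C. \tag{4}$$

For $\sin T\ne0$ and $B\ne0$ we use the coordinates

$$\eta=\frac{\sin T}{B},\qquad x=\operatorname{Re}(\eta A)-\cos T,\qquad y=\operatorname{Re}(\eta D)-\cos T.$$

They determine $U$ up to imaginary kicks at the two ends. An initial kick $k$ adds $\sin T\operatorname{Re}k$ to $x$, a final kick does the same to $y$, and neither changes $\eta$.

The first candidate is a single kick $k$ at time $t_1$. With $t_2=T-t_1$ and $\sigma=\sin t_2/\sin t_1$, multiplication of the matrices gives

$$\frac1\eta=1+k\,\frac{\sin t_1\sin t_2}{\sin T},\qquad x=\sigma(1-\operatorname{Re}\eta),\qquad y=\frac{1-\operatorname{Re}\eta}{\sigma}. \tag{5}$$

The second candidate comes from the Ermakov transformation [11]. Put

$$c(\lambda)=\cosh\sqrt\lambda,\qquad s(\lambda)=\frac{\sinh\sqrt\lambda}{\sqrt\lambda}=\prod_{n\ge1}\Big(1+\frac{\lambda}{n^2\pi^2}\Big).$$

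Let $\rho>0$ satisfy, for a real constant $u$,

$$\ddot\rho+\rho=-u\rho^{-3},\qquad\int_0^T\rho^{-2}dt=1,\qquad \rho(T)/\rho(0)=\sigma. \tag{6}$$

The substitution $z=\rho Z(\tau)$, $d\tau=dt/\rho^2$ leads to $Z''=VZ$ on $[0,1]$. The potential $V=u+\rho^4\mu$ obeys $\operatorname{Re}V\ge u$. If $\tilde U$ is its transfer matrix, then $U=L(T)\tilde UL(0)^{-1}$ with $L=\begin{pmatrix}\rho&0\\\dot\rho&1/\rho\end{pmatrix}$. Comparing with the case $\mu=0$ to fix the constants, we obtain

$$\eta=\frac{s(u)}{\tilde B},\qquad x=\sigma\big[\operatorname{Re}(\eta\tilde A)-c(u)\big],\qquad y=\frac{\operatorname{Re}(\eta\tilde D)-c(u)}{\sigma}. \tag{7}$$

A solution of (6) exists for every $\sigma>0$ in two cases: for $0<T<\pi$ and $u>-\pi^2$, and for $\pi<T<2\pi$ and $-4\pi^2<u<-\pi^2$. Indeed, let $v(\tau)=\tau s(u\tau^2)$ and consider the plane curves

$$\big(\sigma^{-1/2}\sin(T-t),\ \sigma^{1/2}\sin t\big),\qquad \sqrt{\sin T/s(u)}\,\big(v(1-\tau),\ v(\tau)\big).$$

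Both have Wronskian $\sin T$. They start on the same ray and turn monotonically through the same angle, $\pi/2$ in the first case and $-3\pi/2$ in the second. So the first curve is a positive multiple $\rho(t)$ of the second, taken at a suitable $\tau(t)$. The Wronskians give $\dot\tau=\rho^{-2}$, and differentiating twice gives (6). The identity $v(1-\tau)^2+2c(u)v(1-\tau)v(\tau)+v(\tau)^2=s(u)^2$ yields

$$\rho^2=\frac{\sigma^{-1}\sin^2(T-t)+2c(u)\sin t\,\sin(T-t)+\sigma\sin^2t}{s(u)\sin T}.$$

We call $g=\kappa/(2\rho^4)$, with real $\kappa\ne0$, a *singular pulse*. It corresponds to the constant potential $\lambda=u+i\kappa$. By (7) its coordinates are

$$\eta=h(\lambda),\qquad x=\sigma f(\lambda),\qquad y=f(\lambda)/\sigma, \tag{8}$$

where

$$h(\lambda)=\frac{s(u)}{s(\lambda)},\qquad f(\lambda)=\operatorname{Re}[h(\lambda)c(\lambda)]-c(u).$$

We now define two functions. Let $\Delta=\{\eta\ne0:\operatorname{Re}(1/\eta)\ge1\}$, the disc with diameter $[0,1]$ without the origin. For $0<|\eta|<1$, set $F_1(\eta)=1-\operatorname{Re}\eta$ if $\eta\in\Delta$. Otherwise set $F_1(\eta)=f(\lambda)$, where $u>-\pi^2$ and $\kappa>0$ solve

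$$\sum_{n\ge1}\operatorname{Log}\Big(1+\frac{i\kappa}{u+n^2\pi^2}\Big)=\ell+i\chi \tag{9}$$

with $\ell=-\ln|\eta|$ and $\chi=|\operatorname{Arg}\eta|$. We will see that the solution exists and is unique.

For $\eta\ne0$, set $F_2(\eta)=|1-\operatorname{Re}\eta|$ if $\operatorname{Re}(1/\eta)\le1$. Otherwise set

$$F_2(\eta)=\sup\Big(\{0\}\cup\{f(\lambda):\ h(\lambda)=\eta,\ -4\pi^2<u<-\pi^2\}\Big).$$

Neither function depends on $T$. We write $x_+=\max(x,0)$.

**Theorem 1.**

*(a) Let $0<T<\pi$. A gate belongs to $\overline{\mathcal R_T}$ if and only if $B\ne0$, $x\ge0$, $y\ge0$, and either $\eta=1$ or*

$$|\eta|<1,\qquad xy\ge F_1(\eta)^2.$$

*Every such gate is produced by one singular pulse or one kick, together with two end kicks.*

*(b) Let $\pi<T<2\pi$. A gate with $B\ne0$ belongs to $\overline{\mathcal R_T}$ if and only if*

$$x_+y_+\le F_2(\eta)^2.$$

*These gates are dense in $\overline{\mathcal R_T}$.*

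*(c) For $T>2\pi$ we have $\mathcal R_T=SL(2,\mathbb C)$.*

*(d) If $(T,U)$ is an interior point of the set of pairs with $U\in\overline{\mathcal R_T}$, then a piecewise constant coupling produces $U$ exactly in time $T$.*

## 4. Analysis of the optimal pulses

We first study (9), then establish two inequalities, and finally prove the four parts of the theorem.

*The function $F_1$.* Put $u_n=u+n^2\pi^2$ and $\theta_n=\arctan(\kappa/u_n)$. Then (9) reads $\chi=\sum\theta_n$, $\ell=-\sum\ln\cos\theta_n$, and

$$d\ell+i\,d\chi=\sum_n\frac{\kappa+iu_n}{u_n^2+\kappa^2}\Big(d\kappa-\frac{\kappa}{u_n}du\Big). \tag{10}$$

For fixed $u$, $\chi$ increases from $0$ to $\infty$ with $\kappa$. Fixing $\chi>0$ thus makes $\kappa$ an increasing function of $u$. With $S_j=\sum u_n^j/(u_n^2+\kappa^2)$, the Cauchy–Schwarz inequality gives

$$d\ell/du=\kappa^2(S_0^2/S_1-S_{-1})<0.$$

As $u\to\infty$, each ratio $\tan\theta_n/\tan\theta_1$ tends to $1$, so $\theta_1\to0$ and $\ell\to0$. As $u\to-\pi^2$, the angle $\theta_1$ can stay away from $\pi/2$ only if $\kappa\to0$, in which case $\theta_1\to\chi$. Hence $\ell\to-\ln\cos\chi$ if $\chi<\pi/2$, and $\ell\to\infty$ otherwise. It follows that (9) is a diffeomorphism from $\{u>-\pi^2,\ \kappa>0\}$ onto

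$$\Omega=\{\ell>0,\ \chi>0:\ \chi\ge\pi/2\ \text{ or }\ e^\ell\cos\chi<1\}.$$

For $\ell>0$ and $\chi\ge0$ write $\eta=e^{-\ell-i\chi}$. Define $\Phi(\ell,\chi)=f(\lambda)$ on $\Omega$, where $\eta=h(\lambda)$, and $\Phi=1-\operatorname{Re}\eta$ elsewhere. Then $F_1(\eta)=\Phi(-\ln|\eta|,|\operatorname{Arg}\eta|)$. Since $c'=s/2$, the terms containing $d\lambda$ and $du$ cancel in $df$, leaving

$$d\Phi=\operatorname{Re}[c(\lambda)\,d\eta]. \tag{11}$$

On approaching the arc $e^\ell\cos\chi=1$, $0<\chi<\pi/2$, the monotonicity in $u$ forces $\lambda\to-\pi^2$, so $c(\lambda)\to-1$. Thus $\Phi$ is $C^1$, and (11) holds outside $\Omega$ with $c=-1$.

The expansion $c(\lambda)/s(\lambda)=1+\sum2\lambda/(\lambda+n^2\pi^2)$ gives, on $\Omega$,

$$\Phi=s(u)\sum_n\frac{2n^2\pi^2\kappa^2}{u_n(u_n^2+\kappa^2)}>0,\qquad \frac{\partial\Phi}{\partial\chi}=s(u)\sum_n\frac{2n^2\pi^2\kappa}{u_n^2+\kappa^2}>0.$$

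Outside $\Omega$, $\Phi=1-e^{-\ell}\cos\chi$ also increases with $\chi$. For fixed $\chi>0$ and $\ell\to0$ we have $u\to\infty$, and the exponential growth of $s(u)$ gives $\Phi\to\infty$. So $F_1$ is continuous and diverges at every point of the unit circle other than $1$.

By (10) and (11), the Hessian of $\Phi$ with respect to $\eta$ on $\Omega$ is

$$\operatorname{Re}(dc\,d\eta)=\frac{s(u)}2\sum_n\frac{u_n}{u_n^2+\kappa^2}\Big(d\kappa-\frac\kappa{u_n}du\Big)^2\ge0.$$

Therefore $F_1$ is $C^1$ and convex on the half disc $|\eta|<1$, $\operatorname{Re}\eta>0$. There it lies above its tangent planes:

$$F_1(\eta)\ge\operatorname{Re}[\eta\,c(\lambda)]-c(u)\quad\text{for every $\lambda$ with }0<\chi(\lambda)<\pi/2. \tag{12}$$

*An energy identity.* Consider a pulse with $B\ne0$ and $\sin T\ne0$. Let $z$ be the solution with $z(0)=\xi_0$ and $z(T)=\xi_1$, let $z_0$ be the free solution with the same boundary values, and put $\varphi=z-z_0$. We have $\dot z(0^-)=(\xi_1-A\xi_0)/B$ and $\dot z(T^+)=(D\xi_1-\xi_0)/B$. Multiply the equation by $\bar z$, integrate, take the real part, and subtract the same identity for $z_0$. The result is

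$$\frac{x|\xi_0|^2+y|\xi_1|^2+2(1-\operatorname{Re}\eta)\operatorname{Re}(\bar\xi_0\xi_1)}{\sin T}=\int_0^T\big(|\dot\varphi|^2-|\varphi|^2\big)+\int_{[0,T]}|z|^2\operatorname{Re}\mu. \tag{13}$$

For $T<\pi$ the first integral is positive unless $\varphi=0$, by Wirtinger's inequality. Hence

$$x\ge0,\qquad y\ge0,\qquad xy\ge(1-\operatorname{Re}\eta)^2. \tag{14}$$

Equality in the last relation forces $\varphi=0$ for some $z_0\ne0$, and then $\mu z_0=0$ on $(0,T)$. As $z_0$ has at most one zero, the pulse on $(0,T)$ is at most a single kick.

For $\pi<T<2\pi$, choose $(\xi_0,\xi_1)\ne0$ with $\varphi$ orthogonal to $\sin(\pi t/T)$. The right side of (13) is then nonnegative. Since $\sin T<0$, the numerator on the left is not positive definite, that is,

$$x_+y_+\le(1-\operatorname{Re}\eta)^2. \tag{15}$$

*A bound on Floquet exponents.* Outside $\Delta$ we need more than (14). Below, a potential is an integrable function plus finitely many delta functions on each bounded interval. If $\operatorname{Re}V\ge u>-\pi^2$, no nontrivial solution of $Z''=VZ$ has two zeros at distance at most $1$. Between them we would have $\int(|Z'|^2+\operatorname{Re}V|Z|^2)=0$, contradicting Wirtinger's inequality.

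**Lemma 2.** *Let $V$ have period $1$, with $\operatorname{Re}V\ge u>-\pi^2$. Let $Z\not\equiv0$ solve $Z''=VZ$ with $Z(\tau+1)=\nu Z(\tau)$, and put $m=\int_0^1Z'/Z$. Then $\operatorname{Re}m^2\ge u$, with equality only if $V\equiv m^2$.*

*Proof.* The solution has no zero, since a zero would repeat after one period. Write $Z'/Z=p+iq$ and $m=\beta+i\gamma$, so that

$$p'+p^2-q^2\ge u. \tag{16}$$

Define a periodic $\psi>0$ by $\psi(\tau)^2=|Z(\tau)|^2\int_\tau^{\tau+1}|Z|^{-2}$. Differentiation gives $p=\psi'/\psi+j/\psi^2$ with $2j=1-e^{-2\beta}$. Thus $\beta=jI$, where $I=\int\psi^{-2}$ and all integrals are over one period.

Multiplying (16) by $\psi^2$ and integrating by parts, we get

$$j^2I-\int\psi^2q^2\ge\int(\psi'^2+u\psi^2).$$

The Cauchy–Schwarz inequality gives $\gamma^2\le I\int\psi^2q^2$. We also have the inequality of [10] (see also [12]),

$$\int\psi'^2+\frac{\pi^2}{I}\ge\pi^2\int\psi^2,$$

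which follows from Wirtinger's inequality for the antiperiodic function $\psi e^{i\vartheta}$ with $\vartheta'=\pi/(I\psi^2)$. Together these give

$$\beta^2-\gamma^2-u\ge(\pi^2+u)\Big(I\int\psi^2-1\Big)\ge0.$$

Equality makes $\psi$ and $q$ constant, hence also $p$, and then $V=m^2$. ∎

The integral $m$ includes the winding of $Z$, which the multiplier $\nu$ does not record. Related eigenvalue bounds involving winding were found for Markov generators in [13]. To control the winding, let $Z_D$ be the solution with $Z_D(0)=0$ and $Z_D'(0)=1$. It does not vanish on $(0,1]$. We call its continuous argument at $\tau=1$, starting from zero, the *phase* of $V$. For a constant potential the product formula for $s$ shows that the phase is the $\chi$ of (9).

**Lemma 3.** *Let $V$ be a potential on $[0,1]$ with $\operatorname{Re}V\ge u>-\pi^2$. Suppose that it has the same transfer matrix and the same phase as the constant $\lambda=u+i\kappa$. Then its periodic extension equals $\lambda$.*

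*Proof.* Add a real kick $k\ge0$ at $\tau=0$ to both potentials and extend them periodically. Their common transfer matrix has trace $2c(\lambda)+k\tilde B$, where $\tilde B=s(\lambda)\ne0$. Choose an eigenvalue $\nu_k$, continuous in $k$, with $\nu_k=k\tilde B+O(1)$ as $k\to\infty$.

For either potential, the Floquet solution with multiplier $\nu_k$ and $Z_k(0)=1$ is, on $[0,1]$,

$$Z_k=Z_0+\frac{\nu_k-\nu_0}{\tilde B}Z_D.$$

It has no zeros, so $m_k=\int_0^1Z_k'/Z_k$ is continuous in $k$. The values of $m_k$ for the two potentials differ by a multiple of $2\pi i$, which is therefore independent of $k$.

The real part of $Z_0/Z_D$ is bounded below on $(0,1]$, so for large $k$ the ratio $Z_k/Z_D$ stays in the right half plane. Then

$$m_k=\ln|\tilde B|+i\chi+\operatorname{Log}(\nu_k/\tilde B)$$

for both potentials. Their values of $m_0$ thus agree and equal $\pm\sqrt\lambda$. This is the equality case of Lemma 2. ∎

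*Proof of part (a).* Take any pulse of duration $T<\pi$, and the solution with $z(0)=0$, $\dot z(0)=1$. It has no further zero, by the argument preceding Lemma 2. With $q=\operatorname{Im}(\dot z/z)$ we have $|z|''+|z|=(q^2+\operatorname{Re}\mu)|z|$, so

$$|B|=\sin T+\int_0^T\sin(T-t)\,|z|\,(q^2+\operatorname{Re}\mu).$$

Hence either $|\eta|<1$, or $\mu=0$ on $(0,T)$ and $\eta=1$. In the first case write $\eta=e^{-\ell-i\chi}$ with $\chi=\int_0^Tq$. This is the phase, and neither end kicks nor the Ermakov transformation change it. We claim that

$$\sqrt{xy}\ge\Phi(\ell,|\chi|)\ge F_1(\eta), \tag{17}$$

*and that $\sqrt{xy}=F_1(\eta)$ only if the pulse on $(0,T)$ is one kick or one singular pulse.*

The second inequality is the monotonicity of $\Phi$. For the first we may assume $\chi\ge0$, by conjugation. Outside $\Omega$ the claim is (14) with its equality case.

Inside $\Omega$, let $\lambda$ solve (9), and suppose that $\sqrt{xy}\le f(\lambda)$. By (14), $x$ and $y$ are positive. Apply the Ermakov transformation with $u=\operatorname{Re}\lambda$ and $\sigma=\sqrt{x/y}$. By (7), $\tilde B=s(\lambda)$, and both $\eta\tilde A$ and $\eta\tilde D$ have real part $c(u)+\sqrt{xy}$. Add kicks at $\tau=0$ and $\tau=1$ with real part

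$$\frac{f(\lambda)-\sqrt{xy}}{s(u)}\ge0,$$

choosing their imaginary parts so that $\tilde A=\tilde D=c(\lambda)$. Lemma 3 now applies. The added real parts vanish and $V=\lambda$ on $(0,1)$, which proves the claim.

Conversely, (5) or (8) realizes the coordinates $(\eta,\sigma F_1,F_1/\sigma)$ for every $\sigma>0$, and $\mu=0$ realizes $(1,0,0)$. End kicks increase $x$ and $y$ at will. So the set described in (a) is $\mathcal G_T$. It is closed, because $|B|\ge\sin T$ on it and $F_1$ is continuous and diverges on the unit circle away from $1$. By (4) it equals $\overline{\mathcal R_T}$. ∎

*Proof of part (b).* Under $g\to\epsilon g$ the entry $B$ is an entire function of $\epsilon$, equal to $\sin T\ne0$ at $\epsilon=0$. This proves the density statement.

End kicks now decrease $x$ and $y$. So if $F>0$ and $(\eta,\sigma F,F/\sigma)$ is available for all $\sigma>0$, then so is every $(\eta,x,y)$ with $x_+y_+\le F^2$.

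Let first $\operatorname{Re}(1/\eta)\le1$. Necessity is (15). If $\operatorname{Re}\eta<1$, use (5) with $T-\pi<t_1<\pi$, where $\operatorname{Re}k\ge0$ and $\sigma$ takes all positive values. If $\operatorname{Re}\eta>1$, use (5) with $0<t_1<T-\pi$, where $\sigma$ takes all negative values. Here every complex $k$ is allowed by (4), since the gate is $R_{t_2-\pi}(-K_k)R_{t_1}$. The case $\operatorname{Re}\eta=1$ follows by taking limits.

Now let $\operatorname{Re}(1/\eta)>1$, so that $|\eta|<1$. By (4) and part (a), the gates $-U'K_k$ and $-K_kU'$ with $U'\in\mathcal G_{T-\pi}$ supply all points with $y<0$ or $x<0$. With (8) and passage to limits, this proves sufficiency. For necessity, let $M$ be the supremum of $x_+y_+$ over the gates in $\overline{\mathcal R_T}$ with this $\eta$. It is finite by (15), and we may assume $M>0$.

We show first that a pulse attains $M$. The Ermakov transformation with $u=-T^2$, followed by a linear change of time, maps $\mathcal R_T$ to itself and $(\eta,x,y)$ to $(\eta,x/\sigma,\sigma y)$. So there is a sequence in $\mathcal R_T$ whose coordinates tend to $(\eta,\sqrt M,\sqrt M)$. Cut each pulse at $T/2$, and give the indices $1,2$ to the two halves. With $b=-2\cos(T/2)>0$, matrix multiplication gives

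$$x=1-bx_1-\operatorname{Re}\frac{\eta\eta_1}{\eta_2},\qquad y=1-by_2-\operatorname{Re}\frac{\eta\eta_2}{\eta_1},\qquad \eta_1D_1+\eta_2A_2=-\frac{b\eta_1\eta_2}{\eta}. \tag{18}$$

The real part of $\eta_1D_1+\eta_2A_2$ is $y_1+x_2-b$.

Suppose that $\eta_1\eta_2\to0$ along a subsequence. By symmetry we may assume $\eta_2\to0$ and $\eta_2/\eta_1\to w$ with $|w|\le1$. We may also assume $x_2\to b\alpha$ and $y_1\to b(1-\alpha)$ with $0\le\alpha\le1$. By (14), $\liminf by_2\ge1/\alpha$. The second relation in (18) then gives $\alpha>0$ and

$$|\eta||w|>(1-\alpha)/\alpha.$$

In particular $w\ne0$, so $\eta_1\to0$ as well. The first relation similarly gives $\alpha<1$ and $|\eta|/|w|>\alpha/(1-\alpha)$. The product of the two inequalities contradicts $|\eta|<1$.

Thus $\eta_1$ and $\eta_2$ stay away from zero, and (18) bounds $x_1,y_1,x_2,y_2$. Imaginary end kicks, and a cancelling pair of imaginary kicks at $T/2$, make $\eta_1A_1$, $\eta_1D_1$ and $\eta_2D_2$ real. Both factors are then bounded. Since $\mathcal G_{T/2}$ is closed, a subsequence converges to the gate of a pulse $\mu$ with $x=y=\sqrt M$.

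Take any subinterval of $(0,T)$ of length $T'<\pi$ with no kick at its endpoints. Its gate is not interior to $\mathcal G_{T'}$, for otherwise the total gate would be interior to $\mathcal G_T$ and $xy$ could be increased. By the equality statements in the proof of (a), on this subinterval $\mu$ is either at most one kick or a singular pulse. Overlapping subintervals must be of the same type, which leaves two cases.

In the first case, $\mu$ consists on $(0,T)$ of kicks at least $\pi$ apart. If there is a free interval of length $\pi$, deleting it gives $-U\in\mathcal G_{T-\pi}$, and (14) yields $x\le0$. Otherwise there is exactly one interior kick, with $t_1,t_2<\pi$, and (5) yields $\operatorname{Re}(1/\eta)\le1$. Both are contradictions.

In the second case, $\mu=i\kappa/\rho^4$ on $(0,T)$, where $\rho^2=p_0+p_1\cos(2t-t_0)$, because the local expressions agree on overlaps. This function is positive over more than a period, so $p_0>|p_1|$. Normalize it by $\int_0^T\rho^{-2}=1$. Then (6) holds with $u=p_1^2-p_0^2$, and $\int_0^\pi\rho^{-2}=\pi/\sqrt{-u}$ shows that $-4\pi^2<u<-\pi^2$. Allowing for end kicks, (8) gives $\eta=h(\lambda)$, $x\le\sigma f(\lambda)$ and $y\le f(\lambda)/\sigma$. Hence $\sqrt M\le F_2(\eta)$. ∎

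*Proof of parts (d) and (c).* We use a theorem of Sussmann and Jurdjevic [14]. For an analytic control-affine system, if the ideal generated by the control field in the Lie algebra of the system has full rank, then the set reached at any fixed time $\epsilon>0$ with piecewise constant $|g|\le1$ contains a nonempty open set $O$.

In terms of matrix units, our drift is $E_{12}-E_{21}$ and our control is $2iE_{21}$. With $N=E_{11}-E_{22}$, successive brackets give $iN$, $E_{21}$, $N$, $E_{12}+E_{21}$ and $i(E_{12}+E_{21})$, so the rank condition holds. For small $\epsilon$ the set $O$ is close to the identity, and the open set $O^{-1}U$ lies in $\overline{\mathcal R_{T-\epsilon}}$. It therefore contains the gate of a piecewise constant coupling of duration $T-\epsilon$. This proves (d).

Let $2\pi<T<3\pi$ and $B\ne0$. Write $U=U'(-K_k)$, choosing $k$ so that $U'$ has $x\le0$ for the duration $T-\pi$. Part (b) and (4) give $U\in\overline{\mathcal R_T}$, so this closure is the whole group. Appending free evolution extends this to all $T>2\pi$, and (d) gives (c). ∎

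## 5. Examples and discussion

Taking $\xi_0=-\xi_1$ in (13) gives, for $0<T<\pi$,

$$\operatorname{Re}\frac{A+D+2}{B}\ge2\cot\frac T2. \tag{19}$$

Our first example is cooling. A swap $WR_\phi$ has either $B=0$ or a vanishing left side in (19), so it lies outside $\overline{\mathcal R_T}$ for $T<\pi$. The phonon number (2) has compact sublevel sets, so for such $T$ it is bounded away from zero, however strong the coupling. For $\pi<T<2\pi$ we can choose $\phi$ with $x=\sin T\cot\phi-\cos T<0$, and parts (b) and (d) apply. *The minimum time for a swap, and for ground state cooling, is exactly $\pi$.*

The second example shows that part (c) is sharp even if each gate is allowed its own duration. For $\Lambda>0$ let

$$U_\Lambda=i\begin{pmatrix}-\Lambda&1\\1+\Lambda^2&-\Lambda\end{pmatrix}.$$

The left side of (19) is $-2\Lambda$, which excludes $T<\pi$ and, by continuity in time, $T=\pi$. For $\pi<T<2\pi$ we have $F_2=1$ and $x=y=-\Lambda\sin T-\cos T$. By (b) and (d), the minimum time of $U_\Lambda$ is $\pi+2\arctan\Lambda$. *The supremum of the minimum times of all gates is exactly $2\pi$.*

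The last example is the thermal problem raised in [2], here with unrestricted coupling. Let $\beta_*=1.19967\ldots$ be the positive root of $\beta\tanh\beta=1$, and put

$$T_*=\arcsin(1/\beta_*)=0.9855\ldots$$

**Theorem 4.** *Let the modes start in a product of thermal states with unequal occupations. The minimum time $T_{\rm th}(r)$ for reaching $\hat S_r\hat\varrho\hat S_r^\dagger$, $r>0$, is the infimum of those $T<\pi$ for which some $R_{\phi+ir}$ satisfies Theorem 1(a). It does not depend on the occupations, and*

$$T_{\rm th}(r)\ge\max\{T_*,\ 2\arctan(\sinh r)\}.$$

*Moreover, $T_{\rm th}(r)=2\arctan(\sinh r)$ when $\sinh r\ge1$, and $T_{\rm th}(r)\to T_*$ as $r\to0$.*

*Proof.* By (3) and conjugation we may use the targets $R_\omega$ with $\omega=\phi+ir$. For these,

$$\eta=\frac{\sin T}{\sin\omega},\qquad x=y=\frac{\sin T\sin\phi\cos\phi}{\sin^2\phi+\sinh^2r}-\cos T.$$

For $\phi=\pi/2$, condition (a) reduces to $\cosh r\le\tan(T/2)$, so it holds for some $T<\pi$.

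If a pulse produces $R_\omega$ in time $T<\pi$, add a short free evolution at each end. This changes only $\phi$. The new pulse is not singular. Nor is it zero or a single kick, since $R_{\omega'}=K_k$ forces $\omega'$ to be real. Therefore $|\eta|<1$ and $xy>F_1^2$, and (d) gives an ordinary coupling. This proves the first assertion.

Inequality (19) reads $\sin\phi/(\cosh r-\cos\phi)\ge\cot(T/2)$. Its left side is at most $1/\sinh r$, so $\sinh r\le\tan(T/2)$. When $\sinh r=\tan(T/2)$, direct multiplication gives

$$K_{-i\coth r}\,R_{T/2}\,K_{-2\cot T+i\coth r}\,R_{T/2}\,K_{-i\coth r}=R_{T/2+ir}. \tag{20}$$

The middle kick is admissible when $T\ge\pi/2$, that is, when $\sinh r\ge1$.

It remains to treat the threshold. For $T<\pi/2$ define $\beta_0>0$ by $\tanh\beta_0=\sin T$. Then $T<T_*$ is equivalent to $\beta_0\tanh\beta_0<1$.

Suppose that $T<T_*$ and $R_\omega\in\mathcal G_T$ with $r>0$. The condition $x\ge0$ gives $0<\phi<T$ modulo $\pi$. Taking the representative in $(0,T)$ leaves $x$ unchanged and does not increase $|\operatorname{Arg}\eta|$. So the set

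$$\mathcal Z=\{\omega:\ 0<\phi<T,\ r>0,\ R_\omega\in\mathcal G_T\}$$

is nonempty, and it is bounded because $\sinh r\le\tan(T/2)$. On it, $|\eta|<1$ gives $\sin^2\phi+\sinh^2r>\sin^2T$. Since $\mathcal G_T$ is closed, the only possible limit point outside $\mathcal Z$ is $\omega=T$, approached with $\phi=T+O(r^2)$.

For $\omega\in\mathcal Z$ near $T$, define $m=\beta+i\gamma$ near $\beta_0$ by $\tanh m=\sin\omega$. Then $\cosh m=1/\cos\omega$, $\beta=\beta_0+O(r^2)$ and $\gamma\sim r/\cos T$. Inequality (12) with $\lambda=m^2$ gives

$$\begin{aligned}0\le x-F_1(\eta)&\le c(\beta^2-\gamma^2)-\cos T-\sin T\sinh\beta\cos\gamma\\&=\tfrac12\gamma^2\sinh\beta_0\,(\tanh\beta_0-1/\beta_0)+O(r^4).\end{aligned}$$

Here we used that at $\gamma=0$ the expression equals $\cos T\,[\cosh(\beta-\beta_0)-1]$. The last line is negative for small $r$. So $T$ is not a limit point, and $\mathcal Z$ is compact.

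The maximum of $x-F_1(\eta)$ on $\mathcal Z$ is a local maximum in the plane, since this function is negative at nearby points outside $\mathcal Z$. By (11),

$$d(x-F_1)=\operatorname{Re}\Big[\Big(\frac1{\cos\omega}-c(\lambda)\Big)d\eta\Big], \tag{21}$$

so $c(\lambda)\cos\omega=1$ at the maximum. As $\cos\omega$ is not real, $\eta\notin\Delta$.

Now write this $\lambda$ as $m^2$, with $m=\beta+i\gamma$ and $\beta,\gamma>0$. The continuous argument of $\sinh(m\tau)$ lies in the same quadrant as $\gamma\tau$, so $\gamma\ge\pi$ would give $\chi\ge\pi-\arg m>\pi/2$. But $\chi=\operatorname{Arg}\sin\omega<\pi/2$, and thus $\gamma<\pi$.

From $\sin\omega=\pm\tanh m$ and $\eta=h(\lambda)$ we get $\sin T=\pm s(u)\,m/\cosh m$. Hence $m/\cosh m$ is real, which means $\beta\tanh\beta=\gamma\cot\gamma<1$. It follows that $\beta<\beta_*$ and

$$\sin T=\frac{s(\beta^2-\gamma^2)}{\beta\,s(\beta^2)\,s(-\gamma^2)}\ge\frac1\beta>\sin T_*,$$

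where the first inequality holds factor by factor in the product for $s$. This contradiction proves $T_{\rm th}\ge T_*$.

Finally, let $T_*<T<\pi/2$. Take $\lambda=\beta_0^2+i\kappa$ and define $\omega$ near $T$ by $\sin\omega=\sin T/h(\lambda)$. At $\kappa=0$ we have $dh/d\kappa=-i\zeta$ and $d\omega/d\kappa=i\zeta\sinh\beta_0$, where $\zeta=(\beta_0\coth\beta_0-1)/(2\beta_0^2)>0$. The differential of $E(\kappa)=x-f(\lambda)$ is the right side of (21), so $E(0)=E'(0)=0$ and

$$E''(0)=\frac{\zeta\sinh^2\beta_0}{2\beta_0^2}\,(\beta_0\sinh\beta_0-\cosh\beta_0)>0.$$

For small $\kappa>0$, therefore, a singular pulse with two end kicks produces $R_\omega$, and $r=\operatorname{Im}\omega$ takes all sufficiently small positive values. ∎

## 6. Conclusion

We determined the closure of the set of gates that an unrestricted coupling can produce on the blue sideband of the lossless linearized model. This gave exact minimum times for cooling, for universal control and for the squeezing of thermal states. Below half a period, two end kicks with either one interior kick or one explicit singular pulse always suffice.

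We did not classify the durations $T=\pi$ and $T=2\pi$. Inside $\Delta$, the function $F_2$ is a supremum over the solutions of an explicit equation, and we have not identified which solution is the best. The optimal pulses for a thermal mirror under a finite bound on the coupling also remain to be found.
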